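# ONE NEURON PER EXPONENTIAL: A SHORT PROOF OF FAMILY-WISE SHARED-QUERY APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of the SymOnet paper states that one query basis of Gaussian Fourier features, paired with task-specific GELU networks, uniformly approximates a compact family of PDE solution operators. Its proof uses a partition of unity, two applications of the Stone–Weierstrass theorem, finite differences of arbitrary order, and polarization. We prove the same theorem from two short observations. First, products of an exponential in the input and a cosine in the query span an algebra. Second, a single GELU unit, rescaled in its negative tail, converges to the exponential function. One application of Stone–Weierstrass then gives a finite sum in which each term is realized, to any accuracy, by one hidden unit and one sampled frequency. No universal approximation theorem for networks or random features is assumed.

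## 1 INTRODUCTION

Operator networks commonly represent the solution of a partial differential equation (PDE) as a sum of products, with one factor reading the input function and the other reading a space–time query (Chen & Chen, 1995). When several PDEs are learned together, it is desirable to keep the query factors fixed and change only the coefficients. Theorem 3.1 of the SymOnet paper (Anonymous, 2027), called the *source* below, shows that this is possible uniformly over a compact family of tasks.

The source solves three approximation problems in turn. It separates the input from the query with a partition of unity, approximates that partition by random Fourier features, and approximates the coefficients by GELU networks. The last step requires a proof of universality for GELU, which builds monomials from finite differences and polarization.

These three problems can be merged by choosing an expansion that already has the form of the model. We expand the target in terms

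$$e^{w^\top z}\cos(2\pi\xi^\top q+\varphi),\tag{1}$$

where $z$ collects the task and the sampled input, and $q$ is the query. **This paper contributes the following.**

- **One expansion for both factors.** The functions in Eq. (1) span an algebra, so one density argument supplies the separation of variables, the query basis, and the coefficients.
- **One unit per exponential.** A substitution in the integral defining GELU shows that a single unit approximates $e^{w^\top z}$ arbitrarily well.
- **The full theorem.** The assumptions, model class, error bound, and probability guarantee are those of the source. The only approximation theorem we cite is Stone–Weierstrass, which the source also uses.

## 2 RELATED WORK

Earlier work bears on three parts of the argument: separation of variables, the activation function, and the random frequencies.

**Operator approximation from single-operator to multi-operator.** Chen & Chen (1995) prove universality of branch–trunk networks by approximating first in the query and then in the input. Weihs et al. (2025) extend this strategy to families of operators, and Jin et al. (2022) express the separation of variables through tensor products. Each of these arguments needs a further network approximation theorem for the separated factors. Applying Stone–Weierstrass to sums of products is classical. We choose the factors so that no further density theorem is needed.

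**Universality of shallow networks.** Cybenko (1989) argues by duality. Leshno et al. (1993) obtain polynomials from derivatives of the activation, and the source's GELU argument is of this type. The elementary proof of Monico (2024) uses three hidden layers and a bounded increasing activation. Closest to our argument is the use of Stone–Weierstrass for exponential or cosine ridge functions (Diaconis & Shahshahani, 1984; Hornik et al., 1989; Cotter, 1990), an idea we adopt.

On that route the exponential or cosine is normally approximated in turn by a univariate network. For GELU, one can interpolate with ReLU units and then obtain each ReLU as a limit of GELU units, a limit used for example by Kim et al. (2023). Yakovlev & Puchkin (2025) obtain quantitative GELU approximations of the exponential through monomials.

The single-unit limit has two antecedents. For the logistic function $s$, the relation $e^{\lambda}s(t-\lambda)\to e^t$ is folklore; see Gori et al. (1998) for limits of networks of fixed size. The rescaling that turns a Gaussian tail into an exponential is standard in extreme value theory (Leadbetter et al., 1983). We know of no earlier use of this rescaling to prove universality for GELU.

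**Random features.** Our probabilistic step, which waits until a sample falls near each of finitely many desired parameters, is known. It appears in Hart et al. (2020), Darges (2026), Deng et al. (2026), and the source. Neufeld & Schmocker (2023) instead use a law of large numbers in Banach spaces.

## 3 METHODOLOGY

### 3.1 Problem Setup and Model

A task $\tau$ ranges over a compact set $\mathfrak P\subset\mathbb R^k$. Its solution operator $\mathcal G^*_\tau$ sends an input function $a$ to a continuous $\mathbb R^c$-valued function on a compact query domain $Q\subset\mathbb R^{d_q}$. The model receives a vector of samples $A=S_ha$.

Fix $\sigma_B>0$, draw $b_1,\dots,b_M$ independently from $N(0,\sigma_B^2I)$, and set

$$\gamma_B(q)=\big(\sin(2\pi b_\ell^\top q),\ \cos(2\pi b_\ell^\top q)\big)_{\ell=1}^M .$$

The shared-query model of the source is

$$\widehat{\mathcal G}_\tau(A,q)=F_\tau(A)^\top\psi(q),\qquad \psi(q)=T_B\gamma_B(q)\in\mathbb R^p .\tag{2}$$

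The matrix $T_B\in\mathbb R^{p\times 2M}$ is common to all tasks. The coefficient map $A\mapsto F_\tau(A)\in\mathbb R^{p\times c}$ is a network with one hidden layer, of a width independent of $\tau$, whose activation is GELU (Hendrycks & Gimpel, 2016):

$$\sigma(x)=\frac{x}{\sqrt{2\pi}}\int_{-\infty}^{x}e^{-y^2/2}\,dy .\tag{3}$$

### 3.2 Theoretical Analysis

Appendix A.1 restates the hypotheses of the source as Assumption A.1. There, $\mathcal E$ is the compact set of admissible task–input pairs, $e_h$ is the error of reconstructing an input from its samples, and $\omega$ is the modulus of continuity of the solution in the input.

**Theorem 3.1 (Family-wise shared-query approximation; Anonymous, 2027).** *Let Assumption A.1 hold, and fix $\varepsilon>0$ and $\delta\in(0,1)$. One can choose a finite feature count $M$, basis dimension $p$, and hidden width with the following property. With probability at least $1-\delta$ over $b_1,\dots,b_M$, there are a matrix $T_B$ and networks $(F_\tau)_{\tau\in\mathfrak P}$ of that width for which*

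$$\sup_{(\tau,a)\in\mathcal E,\ q\in Q}\big\|\widehat{\mathcal G}_\tau(S_ha,q)-\mathcal G^*_\tau(a)(q)\big\|_\infty\le\omega(e_h)+\varepsilon .\tag{4}$$

Appendices A.2–A.4 contain the whole proof. Lemma A.2 approximates the target by finitely many terms of the form (1), and Lemma A.3 replaces each exponential by one GELU unit. Each frequency is then moved to a nearby sample.

The construction also keeps two properties that the source obtains within its proof. The task enters only through the hidden biases, which are affine in $\tau$. Moreover, the networks $F_\tau$ depend neither on $\delta$ nor on the draw.

## 4 COMPARISON OF PROOFS

### 4.1 Main Comparison

Table 1 lists what each proof needs beyond the common setting.

Table 1: Ingredients of the two proofs of Theorem 3.1.

| Step | Source | This paper |
|---|---|---|
| Separating input and query | Finite net and partition of unity | No separate step |
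| Stone–Weierstrass | Twice | Once |
| Passing to GELU | Nonvanishing derivatives of every order, finite differences, Taylor expansion, a binomial identity, polarization | One substitution in Eq. (3) |
| Combining errors | Three coupled tolerances | One strict inequality and a limit |
| Sampling frequencies | Union bound over small balls | The same |

The shortest alternative we can assemble from Section 2 has five steps. It separates the variables, expands the factors in exponentials and cosines, interpolates each exponential by ReLU units, passes from ReLU to GELU, and samples the frequencies. Lemma A.2 merges the first two steps, and Lemma A.3 replaces the next two by a single limit. Citing a universal approximation theorem would shorten that alternative only by moving its work into the citation.

### 4.2 Discussions

The brevity comes from using the Gaussian tail of GELU, whereas the derivative method treats every smooth nonpolynomial activation. Our output weights carry a factor $e^{\lambda^2/2}$ with $\lambda$ large, so the construction proves existence and is unsuitable as a numerical method. Theorem 3.1 asserts no bound on the weights and no rate for $p$, and neither proof provides them. As in the source, the theorem concerns the model in Eq. (2), not the full SymOnet decoder.

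## 5 CONCLUSION

Family-wise shared-query approximation follows from one application of Stone–Weierstrass, one change of variables, and one union bound. Sums of exponential–cosine products are closed under multiplication, and each of their terms is a limit of terms that the model already contains.

## A DETAILED PROOFS

### A.1 PDE-Family Setting

The source embeds its compact task space in $\mathbb R^k$ using a one-hot equation label and a vector of physical parameters. We identify each task with its image. Input functions are defined on a compact domain $D_a$. The norm $\|\cdot\|_\infty$ is the maximum over components and, for a function, over its domain.

**Assumption A.1 (Hypotheses of the source).**

1. The set $\mathcal E\subset\mathfrak P\times C(D_a;\mathbb R^{c_{\rm in}})$ is compact, and the sampling map $a\mapsto S_ha\in\mathbb R^{n_h}$ is continuous. Hence $\mathcal E_h=\{(\tau,S_ha):(\tau,a)\in\mathcal E\}$ is compact.
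2. A continuous map $(\tau,A)\mapsto R_{h,\tau}A\in C(D_a;\mathbb R^{c_{\rm in}})$ on $\mathcal E_h$ satisfies $\|a-R_{h,\tau}S_ha\|_\infty\le e_h$ for all $(\tau,a)\in\mathcal E$.
3. The solution map $(\tau,a)\mapsto\mathcal G^*_\tau(a)\in C(Q;\mathbb R^c)$ is well defined and continuous on a compact set $\widetilde{\mathcal E}$ that contains $\mathcal E$ and every pair $(\tau,R_{h,\tau}A)$ with $(\tau,A)\in\mathcal E_h$.

The modulus in Eq. (4) is

$$\omega(s)=\sup\big\{\|\mathcal G^*_\tau(a)-\mathcal G^*_\tau(a')\|_\infty:\ (\tau,a),(\tau,a')\in\widetilde{\mathcal E},\ \|a-a'\|_\infty\le s\big\}.$$

Write $z=(\tau,A)\in\mathbb R^{k+n_h}$ and, as in the source, set $g(z,q)=\mathcal G^*_\tau(R_{h,\tau}A)(q)$. Being a composition of continuous maps, $g$ is continuous on the compact set $K=\mathcal E_h\times Q$. By item 2 and the definition of $\omega$,

$$\big\|g((\tau,S_ha),q)-\mathcal G^*_\tau(a)(q)\big\|_\infty\le\omega(e_h)\qquad\text{for }(\tau,a)\in\mathcal E,\ q\in Q.\tag{5}$$

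It therefore suffices to approximate $g$ within $\varepsilon$ on $K$.

### A.2 Joint Input–Query Expansion

We use the Stone–Weierstrass theorem in this form: an algebra of continuous real functions on a compact metric space that contains the constants and separates points is uniformly dense among all continuous real functions (Rudin, 1976, Theorem 7.32).

**Lemma A.2 (Exponential–cosine expansion).** *For every $\varepsilon>0$ there is a finite sum*

$$P(z,q)=\sum_{i=1}^p u_i\,e^{w_i^\top z}\cos(2\pi\xi_i^\top q+\varphi_i),$$

*with $p\ge1$, $u_i\in\mathbb R^c$, $w_i\in\mathbb R^{k+n_h}$, $\xi_i\in\mathbb R^{d_q}$, and $\varphi_i\in\mathbb R$, such that $\|P-g\|_\infty<\varepsilon$ on $K$.*

*Proof.* The span of the functions in Eq. (1) contains $1$. It is an algebra because $e^xe^y=e^{x+y}$ and $2\cos x\cos y=\cos(x+y)+\cos(x-y)$. Points with $z\ne z'$ are separated by the exponential of a coordinate of $z$. Points with $q\ne q'$ are separated by the cosine of an affine function equal to $0$ at $q$ and to $\pi$ at $q'$. Apply Stone–Weierstrass to each component of $g$ and collect the terms, taking each $u_i$ along the corresponding coordinate axis. □

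### A.3 Single-Unit Coefficient Approximation

**Lemma A.3 (The GELU tail).** *As $\lambda\to\infty$,*

$$E_\lambda(t):=-\sqrt{2\pi}\,e^{\lambda^2/2}\,\sigma\!\Big(\frac t\lambda-\lambda\Big)\ \longrightarrow\ e^t$$

*uniformly on every interval $|t|\le L$.*

*Proof.* Substituting $y=s/\lambda-\lambda$ in Eq. (3) gives

$$E_\lambda(t)=\Big(1-\frac t{\lambda^2}\Big)\int_{-\infty}^t e^s\,e^{-s^2/(2\lambda^2)}\,ds .$$

The first factor is within $L/\lambda^2$ of $1$. Since $0\le1-e^{-x}\le x$ for $x\ge0$, the integral lies in $[0,e^L]$ and is within $\frac1{2\lambda^2}\int_{-\infty}^L s^2e^s\,ds$ of $e^t$. Both errors tend to zero independently of $t$. □

### A.4 Proof of Theorem 3.1

*Proof.* Take $P$ from Lemma A.2. For $\lambda>0$ and frequencies $\zeta=(\zeta_1,\dots,\zeta_p)$, put

$$P_{\lambda,\zeta}(z,q)=\sum_{i=1}^p u_i\,E_\lambda(w_i^\top z)\cos(2\pi\zeta_i^\top q+\varphi_i).$$

The sum is finite, $z$ and $q$ are bounded on $K$, and cosine is Lipschitz. By Lemma A.3, $P_{\lambda,\zeta}\to P$ uniformly on $K$ as $(\lambda,\zeta)\to(\infty,\xi)$. Since $\|P-g\|_\infty<\varepsilon$, we can fix $\lambda$ and $r>0$ so that

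$$\|P_{\lambda,\zeta}-g\|_\infty<\varepsilon\quad\text{whenever }\|\zeta_i-\xi_i\|_2<r\text{ for all }i.\tag{6}$$

Let $\mu>0$ be the least Gaussian probability among the $p$ open balls of radius $r$ about the $\xi_i$, and take $M=\lceil\mu^{-1}\log(p/\delta)\rceil$. The probability that some ball contains none of $b_1,\dots,b_M$ is at most $p(1-\mu)^M\le\delta$. Outside this event, let $\zeta_i$ be the first sample in the $i$th ball, and define

$$\psi_i(q)=\cos(2\pi\zeta_i^\top q+\varphi_i),\qquad [F_\tau(A)]_{i,:}=E_\lambda\big(w_i^\top(\tau,A)\big)\,u_i^\top .$$

By the addition formula, $\psi_i$ is a linear combination of two entries of $\gamma_B$. Thus $\psi=T_B\gamma_B$ for a matrix $T_B$ independent of $\tau$. By the definition of $E_\lambda$, row $i$ of $F_\tau(A)$ is a constant vector times one GELU unit in $A$, with bias affine in $\tau$. Thus every $F_\tau$ has one hidden layer of width $p$. Finally, $F_\tau(A)^\top\psi(q)=P_{\lambda,\zeta}((\tau,A),q)$, so Eqs. (5) and (6) give Eq. (4). □
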